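# Online Facility Location with Multiple Advice: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Online facility location is a basic model for clustering data as it arrives. Almanza, Chierichetti, Lattanzi, Panconesi and Re showed that, given sets of suggested facilities with union $\mathcal S$, an online algorithm can come within a factor $O(\log|\mathcal S|)$ of the best solution inside $\mathcal S$. We give a self-contained proof of this theorem in less than a page. The algorithm is essentially Meyerson's, except that it opens a uniformly random suggested facility near the client. The analysis uses only the triangle inequality and one harmonic sum. It also confines the logarithmic loss to the facility cost.

## 1 Introduction

A system that clusters a stream of data often has to place each point before it sees the next. Online facility location [Meyerson, 2001] models this task. Clients arrive one at a time, each must be assigned at once to an open facility, and we pay for every facility opened and for every client's distance to its facility. With $n$ clients and no other information, the best competitive ratio is $\Theta(\log n/\log\log n)$ [Fotakis, 2008].

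Almanza et al. [2021] asked what can be done if several predictors suggest sets of facilities $\mathcal S_1,\dots,\mathcal S_k$ in advance. Let $\mathcal S$ be the union of these sets, and let $\mathrm{OPT}(\mathcal S)$ be the cost of the best solution that opens facilities only in $\mathcal S$. Their main theorem gives a randomized online algorithm of expected cost

$$O\big(\log(|\mathcal S|)\cdot \mathrm{OPT}(\mathcal S)\big),$$

however many clients arrive. Their algorithm embeds $\mathcal S$ into a random hierarchically separated tree [Fakcharoenphol et al., 2004], keeps a counter at every node, and chooses facilities by a recursive descent through heavy subtrees. They motivate this machinery by showing that an algorithm which, like Meyerson's, opens facilities only at clients can lose a factor $\Omega(|\mathcal S|)$.

In this paper we show that a small change to Meyerson's algorithm is enough. Our algorithm, SCATTER, keeps his rule for *when* to open a facility and decides *where* by sampling uniformly from a ball. Against any solution inside $\mathcal S$, its expected cost is at most

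$$2(1+\ln|\mathcal S|)\cdot(\text{facility cost})+37\cdot(\text{service cost}).$$

The corresponding coefficients in the original analysis are $8\log|\mathcal S|+1$ and $544\log|\mathcal S|+1$. The whole proof is in Section 3.1, and it relies on no outside result. In Section 4 we note that the logarithm cannot be improved.

**Related Work.** We describe the other route to the theorem that we know of, and the sources of the ideas we use.

*Online facility location with learned advice.* Anand et al. [2022] allow $k$ fresh suggestions with each client. They obtain a *fractional* solution within $O(\log k)$ of the best way of following the suggestions, through a framework for online covering with box constraints. Lattanzi et al. [2026] show how to round fractional solutions online, at a constant loss for uniform facility costs. Suggesting all of $\mathcal S$ at every step and composing the two results gives a second proof of the theorem. That route covers a more general model of advice, but it needs a continuous multiplicative-update process and a rounding algorithm, each with its own analysis. Ours needs neither of these, and no tree embedding. Jiang et al. [2022] and Fotakis et al. [2025] study a different model, with one prediction per client and guarantees that depend on the prediction error.

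*Techniques.* Opening a facility with probability proportional to a distance is due to Meyerson [2001]. It is standard in the analysis of his algorithm that a client either can be charged to its optimal service cost or offers progress toward an optimal facility (see Fotakis [2011]). From Almanza et al. [2021] we take two ideas: replacing each client by its nearest suggested facility, and measuring progress by counting suggested facilities, which in their proof are the leaves of a subtree. The harmonic sum is the classical count of records in a random permutation. It also appears in randomized paging [Fiat et al., 1991], in least-element lists [Cohen, 1997], and inside the analysis of Fakcharoenphol et al. [2004]. What we add is the sampling rule, together with the nesting property (Lemma 3.2) that lets this count be made directly in the metric space.

## 2 Preliminaries

An instance $(\mathcal P,f)$ of UNIFORM ONLINE FACILITY LOCATION consists of a facility cost $f>0$ and a finite sequence $\mathcal P$ of *clients* in a metric space $(X,d)$. Clients may repeat, and sums over $\mathcal P$ count repetitions. The sequence is fixed in advance and revealed one client at a time. When a client arrives, the algorithm may open facilities at cost $f$ each. It must then irrevocably assign the client to an open facility, paying their distance as *service cost*.

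The algorithm knows a finite non-empty set $\mathcal S\subseteq X$, whose points we call *sites*. Clients need not be sites. We write $d(x,F)=\min_{y\in F}d(x,y)$, with $d(x,\emptyset)=\infty$, and

$$\mathrm{OPT}(\mathcal P,\mathcal S)=\min_{\emptyset\ne F\subseteq\mathcal S}\Big(f|F|+\sum_{p\in\mathcal P}d(p,F)\Big).$$

The optimum with facilities allowed anywhere in $X$ is denoted by $\mathrm{OPT}$.

Let $H_j=\sum_{i=1}^j 1/i$, so that $H_0=0$ and $H_j\le 1+\ln j$ for $j\ge1$. We write $\log$ for $\log_2$. As usual, $O(\log|\mathcal S|)$ means $O(1)$ when $|\mathcal S|=1$.

## 3 The Online Algorithm and Its Analysis

We prove Theorem 3.1 of Almanza et al. [2021] in the following sharper form.

**Theorem 3.1.** *Let $\mathcal S$ be the union of finite sets $\mathcal S_1,\dots,\mathcal S_k\subseteq X$. The randomized online algorithm* SCATTER *opens facilities only in $\mathcal S$. For every instance $(\mathcal P,f)$ and every non-empty $F^*\subseteq\mathcal S$, its expected cost is at most*

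$$2H_{|\mathcal S|}\cdot f|F^*|+37\sum_{p\in\mathcal P}d(p,F^*).$$

*In particular, its expected cost is $O\big(\log(|\mathcal S|)\cdot\mathrm{OPT}(\mathcal P,\mathcal S)\big)$.*

Protection against bad advice follows just as in the original paper (see the Supplementary Material).

**Corollary 3.1.1.** *There is a randomized online algorithm whose expected cost on $n$ clients is*

$$O\Big(\min\Big\{\log(|\mathcal S|)\cdot\mathrm{OPT}(\mathcal P,\mathcal S),\ \frac{\log n}{\log\log n}\cdot\mathrm{OPT}\Big\}\Big).$$

To see the idea, suppose that the clients approach an optimal facility through a long chain of sites at rapidly shrinking distances. An algorithm that opens facilities at the clients advances by one site per opening. If it opens a random site among those still ahead, it skips half of them on average. The algorithm does not know which sites are ahead, but a ball around the client turns out to be a good enough guess.

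---

**Algorithm 1** Algorithm SCATTER

Start with the set of open facilities $F=\emptyset$. When a client $p$ arrives:

1. Let $q$ be a site closest to $p$.
2. Let $r=\min\{f,\ d(q,F)\}$ and $B=\{x\in\mathcal S: d(q,x)\le r/3\}$.
3. With probability $r/f$, open a uniformly random site of $B$ and add it to $F$.
4. Assign $p$ to a closest open facility.

---

Ties are broken in any fixed way. The algorithm is well defined, since $q\in B$ and the first client has $r=f$ and so opens a facility. It needs no preprocessing and evaluates $O(|\mathcal S|)$ distances per client.

### 3.1 Algorithm Analysis

Fix $F^*$. For each $c\in F^*$ we track the sites that are more than twice as close to $c$ as every open facility, and we use their number to define a potential:

$$K_c(F)=\Big\{x\in\mathcal S:\ d(c,x)<\tfrac12\, d(c,F)\Big\},\qquad \Phi(F)=f\sum_{c\in F^*}H_{|K_c(F)|}.$$

We have $\Phi(\emptyset)=f|F^*|H_{|\mathcal S|}$ and $\Phi\ge0$. No term of $\Phi$ increases when $F$ grows.

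**Notation 3.1.** *Consider the arrival of one client $p$. Let $q,r,B$ be as in Algorithm 1, and let $c\in F^*$ be closest to $p$. Let $F$ and $F'$ be the sets of open facilities before and after this step. We write $\mathbb E_p$ for expectation conditioned on all earlier steps, which determine $F$, $r$ and $B$.*

The first lemma says that, when $q$ is near $c$, an opening leaves the ball $B$ nested between the new and the old set $K_c$.

**Lemma 3.2.** *If $d(q,c)<r/9$, then $K_c(F\cup\{s\})\subseteq B\subseteq K_c(F)$ for every $s\in B$.*

*Proof.* Every $x\in B$ satisfies $d(c,x)<r/9+r/3=4r/9$, while $d(c,F)\ge d(q,F)-d(q,c)>8r/9$. Hence $B\subseteq K_c(F)$.

Now let $x\in K_c(F\cup\{s\})$. Since $s\in B$, we have $d(c,x)<d(c,s)/2<2r/9$. So $d(q,x)<r/9+2r/9=r/3$, and $x\in B$. $\square$

The second lemma charges $r$ either to the distance from $c$ or to the potential.

**Lemma 3.3.** $\;r\le 9\,d(q,c)+\mathbb E_p[\Phi(F)-\Phi(F')]$.

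*Proof.* Since $\Phi$ never increases, we may assume $d(q,c)<r/9$. List $B$ as $s_1,\dots,s_b$ by non-decreasing distance from $c$. By Lemma 3.2, $|K_c(F)|\ge b$.

If $s_j$ is opened, then every site of $K_c(F')$ lies in $B$ by Lemma 3.2, and is strictly closer to $c$ than $s_j$ by definition. Hence $|K_c(F')|\le j-1$. Each $s_j$ is opened with probability $r/(fb)$. Keeping only the term of $c$ in $\Phi$, we get

$$\mathbb E_p[\Phi(F)-\Phi(F')]\ \ge\ \frac rb\sum_{j=1}^b\big(H_b-H_{j-1}\big)\ =\ \frac rb\sum_{j=1}^b\sum_{i=j}^b\frac1i\ =\ r,$$

because each fraction $1/i$ occurs exactly $i$ times in the double sum. $\square$

PROOF OF THEOREM 3.1. The expected facility cost of the step for $p$ is at most $(r/f)\cdot f=r$. After the step we have $d(q,F')\le r$: either $r=d(q,F)$, or $r=f$ and a site of $B$ is certainly opened. So the service cost of $p$ is at most $d(p,q)+r$.

Since $c$ is a site, $d(p,q)\le d(p,c)$, and therefore $d(q,c)\le 2d(p,c)$. By Lemma 3.3,

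$$\mathbb E_p[\text{cost of the step}]\ \le\ d(p,c)+2r\ \le\ 37\,d(p,F^*)+2\,\mathbb E_p[\Phi(F)-\Phi(F')].$$

Take expectations and sum over the clients. The differences of $\Phi$ telescope to at most $\Phi(\emptyset)=f|F^*|H_{|\mathcal S|}$, which gives the stated bound. For an optimal $F^*$, this bound is at most $\max\{2H_{|\mathcal S|},37\}\cdot\mathrm{OPT}(\mathcal P,\mathcal S)$. $\square$

## 4 Lower Bounds

Almanza et al. [2021] prove a lower bound of $\Omega(\log|\mathcal S|/\log\log|\mathcal S|)$ on the ratio in Theorem 3.1. The binary-tree construction of Fotakis [2008] closes the remaining gap, once its size is measured in sites rather than clients. We give the calculation in the Supplementary Material. It plays no part in the proof above.

**Theorem 4.1.** *Let $f=1$ and let $h\ge2$ be an integer. There are a metric space $X=\mathcal S$ with $2^h$ points and a distribution over client sequences $\mathcal P$ such that (i) $\mathrm{OPT}(\mathcal P,\mathcal S)\le2$ always, and (ii) every online algorithm has expected cost at least $h/2=\frac12\log|\mathcal S|$.*

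## 5 Conclusion

Meyerson's coin flip, followed by a uniform choice from a ball, achieves the optimal ratio $\Theta(\log|\mathcal S|)$ for online facility location with multiple advice. The analysis reduces to two set inclusions and a harmonic sum. We have not evaluated SCATTER experimentally, and it would be interesting to compare it with the tree-based algorithm on real data.

# Supplementary Material

## A Robustness

PROOF OF COROLLARY 3.1.1. We use two published results.

- Any two online facility location algorithms can be combined into one whose cost, on every input and for every outcome of their random choices, is at most twice the smaller of their costs [Mahdian et al., 2012].
- Meyerson's algorithm has expected cost $O(\log n/\log\log n)\cdot\mathrm{OPT}$ [Fotakis, 2011].

Combine SCATTER with Meyerson's algorithm. The claim follows from Theorem 3.1 and the inequality $\mathbb E[\min\{Y,Z\}]\le\min\{\mathbb E[Y],\mathbb E[Z]\}$. $\square$

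## B Lower Bounds: the Analysis

PROOF OF THEOREM 4.1. Let $\mathcal S=\{0,1\}^h$. For $x\ne y$, let $d(x,y)=h^{-\ell}$, where $\ell$ is the length of their longest common prefix. This is an ultrametric. Choose $z\in\mathcal S$ uniformly at random. In phase $j=1,\dots,h$, present $h^{j-1}$ clients at the point $z_1\cdots z_j0\cdots0$. These clients are within $h^{-j}$ of $z$, so opening only $z$ costs at most $1+\sum_{j=1}^h h^{j-1}h^{-j}=2$. This proves (i).

For (ii), fix the random choices of the algorithm. Say that a facility *covers* phase $j$ if it is open by the end of that phase and begins with $z_1\cdots z_j$. In an uncovered phase $j$, every client pays at least $h^{-(j-1)}$, so the phase has service cost at least $1$.

The facilities opened in phase $i$ are determined by $z_1,\dots,z_i$. Given these bits, each such facility covers phase $j\ge i$ with probability at most $2^{-(j-i)}$, and so it covers at most $2$ phases in expectation. Counting uncovered and covered phases gives

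$$h\ \le\ \mathbb E[\text{service cost}]+2\,\mathbb E[\text{number of facilities}]\ \le\ 2\,\mathbb E[\text{total cost}].$$

Averaging over the random choices of the algorithm proves (ii). $\square$
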